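# WHAT FLOW MATCHING GENERATES AT ZERO TRAINING LOSS: A POWER LAW FOR DEEP RELU NETWORKS ON SHARED PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent can drive a wide ReLU network to zero flow-matching loss on $n$ fixed noise–data pairs, each reused at every time of a grid. We determine what the trained network generates, in the lazy regime, for the target $\mathcal N(0,\sigma^2I_d)$ and $n\asymp d^\alpha$ pairs with any non-integer $\alpha>1$. Interpolating whole paths turns out to perform generalized least squares across time, which is biased. As the dimension and then the number of time steps grow, the Euler sampler produces a Gaussian with standard deviation $\sigma^{1-1/k}e^{o(1/k)}$, where $k=\lfloor\alpha\rfloor$, at every fixed depth. For $\sigma\ne1$, the generation error thus decays only like $\log d/\log n$. Using each pair at a single time removes this error. To pass from regression to sampling, we prove a nearly dimension-free Hölder bound for the interpolating field at all these sample sizes.

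## 1 INTRODUCTION

Flow matching learns a velocity field by regression along segments that join noise to data (Lipman et al., 2023). Anonymous (2027) study an objective that fixes $n$ such segments and places a training point on each one at every grid time. They prove that gradient descent on a wide, deep ReLU network sends this objective to zero.

The labels are noisy, so zero loss means overfitting. In high-dimensional kernel regression this is often harmless, because the high-degree part of the kernel absorbs the noise and acts as a ridge (Liang and Rakhlin, 2020; Ghorbani et al., 2021). Those results concern independent observations. Here one label is repeated along an entire segment. The repetition leaves the expected loss of every fixed field unchanged, but an interpolating network can respond to it. Leaving a fuller comparison with earlier work to Appendix A, we ask:

*Which distribution does the network generate once it has fitted every training path exactly?*

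There are two obstacles. The labels are determined by the inputs, so there is no independent label noise to average over. The sampler also evaluates the field at points that depend on the training set, where a bound on test error gives no control.

### 1.1 CONTRIBUTIONS

We answer the question for isotropic Gaussian targets. Theorem 4.1 identifies the learned velocity as the solution of an explicit generalized least-squares problem, and bounds its oscillation uniformly in space. Theorem 5.1 identifies the law of the Euler sampler. Our main result, Theorem 5.2, evaluates this law on fine grids and gives the exponent $1-1/k$. The failure is systematic and occurs even when $n$ is an arbitrarily high power of $d$.

## 2 PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $W_2$ for the Wasserstein-2 distance. An event is *overwhelming* if it fails with probability $O(d^{-A})$ for every $A$. We write $\xi\prec\xi'$ if $|\xi|\le d^{c}\xi'$ is overwhelming for every $c>0$. Constants $C$ do not depend on $d$, except in Appendix C.2, where $d$ is fixed.

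**Flow matching.** For independent $X_0\sim\pi_0$ and $X_1\sim\pi_1$, let $X_t=(1-t)X_0+tX_1$. The optimal velocity is $v^*(x,t)=\mathbb E[X_1-X_0\mid X_t=x]$.

**Assumption 2.1 (Gaussian endpoints).** $\pi_0=\mathcal N(0,I_d)$ and $\pi_1=\mathcal N(0,\sigma^2I_d)$, with $\sigma>0$ fixed.

Put $r(t)=\sqrt{(1-t)^2+\sigma^2t^2}$. Then $v^*(x,t)=a^*(t)x$ with $a^*=r'/r$, and the exact flow has law $\mathcal N(0,r(t)^2I_d)$.

**Assumption 2.2 (Sample size).** $n\asymp d^\alpha$, where $k<\alpha<k+1$ for an integer $k\ge1$.

The quantity $\varepsilon=(d^k/n)^{1/2}+(n/d^{k+1})^{1/2}$ is then polynomially small in $d$.

## 3 LEARNING THE VELOCITY FIELD

**Training objective.** Fix $T\in(0,1]$ and $t_j=jT/N$ for $0\le j\le N$. We minimize
$$\mathcal L_{\rm emp}(\theta)=\frac1{n(N+1)}\sum_{i=1}^n\sum_{j=0}^N|v_\theta(X_{ij},t_j)-U_{ij}|^2 .$$
A *design* consists of vectors $\gamma_j,\gamma_j'\in\mathbb R^\nu$, with the $\gamma_j$ pairwise linearly independent. It defines
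$$X_{ij}=\sum_{s\le\nu}\gamma_{js}G_{is},\qquad U_{ij}=\sum_{s\le\nu}\gamma'_{js}G_{is},\qquad G_{is}\overset{\rm iid}\sim\mathcal N(0,I_d).$$

- The **shared design** has $\gamma_j=(1-t_j,\sigma t_j)$ and $\gamma_j'=(-1,\sigma)$. This gives the objective of Anonymous (2027). We add the time $t_0$ because the sampler uses it.
- The **disjoint design**, our control, puts the same vectors in a separate orthogonal plane for each $j$. Each pair is then used at one time only.

**Architecture.** For fixed $L\ge1$ and width $m$, let
$$v_\theta(x,t)=\Gamma\,W_{L+1}\big(W_L\cdots(W_0z)_+\cdots\big)_+,\qquad z=(x,\tau t|x|),\qquad \tau=1/\log d .$$
The entries of $W_0,\dots,W_L$ start as independent $\mathcal N(0,2/m)$ variables. The matrix $W_{L+1}$ is Gaussian, scaled to operator norm one. Only $\theta=(W_1,\dots,W_L)$ is trained.

This is the network of Anonymous (2027) with one change: their input is $(x,t)$. That input forces $v_\theta(\lambda x,\lambda t)=\lambda v_\theta(x,t)$, which $v^*$ does not satisfy. Our time coordinate removes this obstruction while remaining small relative to $|x|$.

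### 3.1 TRAINING APPROXIMATION

Let $f(s)=(\sqrt{1-s^2}+(\pi-\arccos s)s)/\pi$, and let $f_\ell$ be its $\ell$-fold iterate. Define
$$\kappa(s)=\sum_{\ell=1}^Lf_\ell(s)\prod_{\ell'=\ell}^Lf'(f_{\ell'}(s)),\qquad \Theta(z,z')=|z||z'|\,\kappa\Big(\frac{z\cdot z'}{|z||z'|}\Big).$$
Let $\hat v$ be the minimum-norm interpolant of the training set for the kernel $\Theta$, taken coordinatewise.

**Lemma 3.1 (Kernel coefficients).** *On $[-1,1]$ we have $\kappa(s)=\sum_{m\ge0}\kappa_ms^m$ with every $\kappa_m>0$, and $\kappa(1)-\kappa(s)\le C\sqrt{1-s}$. For some $A>0$, the sums of $\kappa_m$ over even $m>x$ and over odd $m>x$ are both asymptotic to $Ax^{-1/2}$.*

**Proposition 3.2 (Limit of gradient descent).** *Fix $d$, $n$ and $\epsilon>0$. For almost every training set, use the step size $\eta/\Gamma^2$ with $\eta$ small enough. With probability tending to one as $m\to\infty$ and then $\Gamma\to\infty$, gradient descent converges to zero loss, and its limit satisfies $|v_\theta(x,t)-\hat v(x,t)|\le\epsilon|x|$ for all $x$ and all $t\in[0,T]$.*

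Both statements adapt known arguments and are proved in Appendix C. A large gain and a larger width is also the regime of Theorem E.45 of Anonymous (2027). Their spectral projection is inactive in this regime.

## 4 GENERALIZATION

Put $e_j=\gamma_j/|\gamma_j|$, $y_j=\gamma_j'/|\gamma_j|$, and
$$\Sigma_{jl}=\sum_{m>k}\kappa_m(e_j\cdot e_l)^m .$$
The matrices $((e_j\cdot e_l)^m)_{jl}$ are positive semidefinite and tend to the identity, so $\Sigma\succ0$. Let $a\in\mathbb R^{N+1}$ minimize
$$\sum_{j,l}(\Sigma^{-1})_{jl}\,(y_j-a_je_j)\cdot(y_l-a_le_l).$$
Equivalently,
$$\sum_l(\Sigma^{-1})_{jl}\,(y_l-a_le_l)\cdot e_j=0\qquad(0\le j\le N).\tag{1}$$
This system is nonsingular by the Schur product theorem.

**Theorem 4.1 (The learned velocity).** *Fix a design and suppose Assumption 2.2 holds. As $d\to\infty$, there are deterministic numbers $\bar a_j\to a_j$ such that the functions $h_j(\omega)=\hat v(\omega,t_j)-\bar a_j\omega$ on the unit sphere satisfy:*

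1. *$|h_j(\omega)|\prec\varepsilon$ for a uniform $\omega$ independent of the data;*
2. $\displaystyle\sup_{\omega,\omega'}\frac{|h_j(\omega)-h_j(\omega')|}{|\omega-\omega'|^{1/2}+\varepsilon}\prec1 .$

Since $\hat v$ is positively homogeneous in $x$, this describes it on all of $\mathbb R^d$. The proof is in Appendix D. Pisier's inequality supplies random signs in place of the missing independent noise. These signs multiply the leave-one-out residuals, and we obtain a bound on those residuals in terms of a small multiple of themselves.

**Remark 4.2 (Source of the bias).** In the disjoint design $\Sigma$ is diagonal, and (1) gives $a_j=y_j\cdot e_j=a^*(t_j)$. In the shared design, (1) pairs the residual at time $t_l$ with the position at time $t_j$. The residual of $v^*$ is uncorrelated with the position only when $j=l$. Pepe and Anderson (1994) identified this danger of non-diagonal working covariances in longitudinal regression. Here interpolation imposes such a covariance, although the training loss is ordinary least squares.

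## 5 SAMPLING

Draw $Z_0\sim\pi_0$ and iterate $Z_{j+1}=Z_j+(T/N)\hat v(Z_j,t_j)$. Let $\pi_T^{\rm Euler}$ be the law of $Z_N$ given the training set, and put
$$\hat\sigma_{k,N}=\prod_{j=0}^{N-1}\big(1+a_jT/N\big).$$

### 5.1 ERROR GUARANTEES

**Theorem 5.1 (The generated law).** *In the setting of Theorem 4.1,*
$$d^{-1/2}\,W_2\big(\pi_T^{\rm Euler},\ \mathcal N(0,\hat\sigma_{k,N}^2I_d)\big)\to0$$
*in probability as $d\to\infty$. The same holds for the trained network if $\Gamma$ and $m$ are chosen large enough for each $d$.*

**Theorem 5.2 (Power law).** *For the shared design, $\hat\sigma_k=\lim_{N\to\infty}\hat\sigma_{k,N}$ exists and is positive for every $k\ge1$. For fixed $L$, $\sigma$ and $T$,*
$$\log\hat\sigma_k=\Big(1-\frac1k\Big)\log r(T)+o(1/k)\qquad(k\to\infty).$$

Appendix E proves both theorems, and equation (11) there gives $\hat\sigma_k$ exactly. The normalized $W_2$ distance between centered isotropic Gaussians is the difference of their standard deviations. With Remark 4.2, this yields the following.

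**Corollary 5.3 (End-to-end error).** *Let $T=1$ and $\sigma\ne1$. As $d\to\infty$ and then $N\to\infty$, the error $d^{-1/2}W_2(\pi_T^{\rm Euler},\pi_1)$ of the shared design tends to*
$$|\hat\sigma_k-\sigma|=(1+o_k(1))\,\frac{\sigma|\log\sigma|}{k}.$$
*For the disjoint design it tends to zero for every $k\ge1$.*

**Remark 5.4 (Deleting data helps).** Split the pairs of a shared design into $N+1$ groups, and keep group $j$ only at time $t_j$. The result is a disjoint design with the same $\alpha$. Thus discarding all but a fraction $1/(N+1)$ of the training points removes the limiting error, while squaring $n$ only halves it for large $k$.

## 6 CONCLUSION AND FUTURE WORKS

**Conclusion.** A lazily trained ReLU network that interpolates shared paths generates a Gaussian whose scale is pulled toward that of the source. To leading order it loses a fraction $\log d/\log n$ of the required change in log-scale.

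**Limitations and Future Work.** The limits are sequential, and we give no quantitative width requirement. The limiting law is identified for every $k$, but we prove that it is wrong only for all sufficiently large $k$. The proof uses rotational symmetry and our modified time input. Gaussian targets lie outside the bounded-support assumption of Anonymous (2027). Anisotropic targets, integer $\alpha$ and feature learning remain open.

## REFERENCES

- E. Anand, A. Wang, M. Soljačić. Gradient-descent based convergence, error analysis, and sampling guarantees for flow matching in deep ReLU networks. arXiv:2612.19301, 2026.
- Anonymous. Gradient-descent based convergence and error analysis of flow matching in deep ReLU networks. Under review, ICLR 2027.
- A. Atanasov, J. Zavatone-Veth, C. Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607, 2024.
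- A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
- R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator. *Information and Inference*, 2012.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- T. Farghly, B. Dupuis, A. Durmus, U. Şimşekli. Benign overfitting does not occur in diffusion models. arXiv:2607.02671, 2026.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley, 1971.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- Y. He, Q. Yin, Y. Cao, J. Fan, H. Liu. A theory on flow matching with neural networks. arXiv:2606.10089, 2026.
- H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.
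- T. Liang, A. Rakhlin. Just interpolate: kernel "ridgeless" regression can generalize. *Ann. Statist.*, 2020.
- Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
- S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods. *Appl. Comput. Harmon. Anal.*, 2022.
- M. Pepe, G. Anderson. A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Commun. Statist. Simul. Comput.*, 1994.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
- T. Reu, S. Dromigny, M. Bronstein, F. Vargas. Gradient variance reveals failure modes in flow-based generative models. NeurIPS, 2025.
- G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
- D. Zhang, Z. Shi, Y. Zhang, Y. Liang, D. Zou. Kernel regression in structured non-IID settings. arXiv:2510.15363, 2025.

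**Outline of the Appendix.** Appendix A discusses related work, and Appendix B collects tools. Appendices C, D and E prove the results of Sections 3, 4 and 5.

## A RELATED WORK

**Training flow-matching models.** He et al. (2026) analyze gradient descent with one time per pair. Reu et al. (2025) show that zero-loss fields exist on shared paths and can reproduce the training pairs. They do not identify the law generated from fresh noise. Anand et al. (2026) exhibit small loss together with large generation error, also on shared paths, in examples with $n<d$. We compute the generated law when data are abundant, and trace the error to the sharing itself.

**Overfitting in diffusion models.** Farghly et al. (2026) rule out benign overfitting, short of exponential sample sizes, for objectives that integrate over the noise. The closest determination of a generated law is by Latourelle-Vigeant et al. (2026). They treat more general targets at $n\asymp d$, with integrated noise, a stochastic sampler, and a separate kernel model at each noise level. Their self-induced regularization acts within one noise level. Our effect comes from coupling different times, and our sampler analysis covers every non-integer exponent $\alpha>1$.

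**Kernel interpolation.** The split into low and high degrees, and the decoupling in Lemma D.1, follow Ghorbani et al. (2021) and Mei et al. (2022). Their results would predict the test error of the disjoint design. Atanasov et al. (2024) and Zhang et al. (2025) study regression risk under other forms of dependence. Deriving kernel coefficients from behavior at $\pm1$ follows Bietti and Bach (2021) and Chen and Xu (2021). Proposition 3.2 follows the argument of Chizat et al. (2019).

## B MATHEMATICAL BACKGROUND AND NOTATION

**Moments.** Suppose each moment of $\xi$ is polynomially bounded in $d$, and $\xi'\ge d^{-C}$ is deterministic. Then $\xi\prec\xi'$ if and only if $\|\xi\|_{L^q}\le d^{o(1)}\xi'$ for every fixed $q$. The relation $\prec$ survives conditioning on events of probability at least $d^{-C}$.

**Lemma B.1 (Pisier, 1986).** *Let $S$ be a uniform random subset of a set of size $P\ge2$, let $F$ take values in a seminormed space, and put $D_pF(S)=F(S\triangle\{p\})-F(S)$. For independent uniform signs $\delta_p$ and $q\ge1$,*
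$$\|F-\mathbb EF\|_{L^q}\le C\log P\,\Big\|\sum_p\delta_pD_pF\Big\|_{L^q}.$$

**Lemma B.2 (Chen et al., 2012, Theorem A.1).** *For independent positive semidefinite $P\times P$ matrices $A_i$ and $q\ge1$,*
$$\Big\|\sum_iA_i\Big\|_{L^q}^{1/2}\le\Big\|\sum_i\mathbb EA_i\Big\|^{1/2}+C\sqrt{q+\log P}\,\Big\|\max_i\|A_i\|\Big\|_{L^q}^{1/2}.$$

**Spherical harmonics.** The degree-$b$ harmonics on the unit sphere of $\mathbb R^d$ have dimension $d_b\asymp d^b$, increasing in $b$. Their reproducing kernel is $d_bP_b(\omega\cdot\omega')$, where $|P_b|\le P_b(1)=1$ and $\mathbb EP_b(\omega\cdot\omega')^2=1/d_b$. One has $s^m=\sum_{b\le m}\pi_{mb}P_b(s)$, with nonnegative weights that sum to one and satisfy $\pi_{mm}\to1$ as $d\to\infty$.

The moments of $\sqrt d\,\omega\cdot\omega'$ converge to Gaussian moments. Hence, on polynomials in $\omega\cdot\omega'$ of bounded degree, each $L^q$ norm is at most a constant times the $L^2$ norm.

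**Block elimination.** Let $K=\Phi\Phi^*\succ0$ be a block Gram matrix, $Y$ a matrix of labels, and $S$ a set of blocks. The interpolant on $S$, evaluated at a feature vector $u$, is $F_S(u)=(\Phi_Su)^\top K_{SS}^{-1}Y_S$. Define
$$Q=\begin{pmatrix}-K_{SS}^{-1}&K_{SS}^{-1}K_{SS^c}\\K_{S^cS}K_{SS}^{-1}&K_{S^cS^c}-K_{S^cS}K_{SS}^{-1}K_{SS^c}\end{pmatrix},\quad R=\begin{pmatrix}K_{SS}^{-1}&0\\-K_{S^cS}K_{SS}^{-1}&I\end{pmatrix},\quad\rho=RY.$$
Put $V_i=-Q_{ii}$ for $i\in S$, and $V_i=I$ otherwise. The block inverse formula gives the leave-one-out residual
$$g_i(S):=Y_i-F_{S\setminus\{i\}}(\Phi_i)=V_i^{-1}\rho_i.\tag{2}$$
It also gives, for $i\ne p$ and whether or not $i$ and $p$ lie in $S$,
$$D_p\rho_i=-Q_{ip}Q_{pp}^{-1}\rho_p,\qquad D_pQ_{ii}=-Q_{ip}Q_{pp}^{-1}Q_{pi},\qquad D_pF_S(u)=(R\Phi u)_p^\top Q_{pp}^{-1}\rho_p.\tag{3}$$
Since $RKR^\top=\operatorname{diag}(-Q_{SS},Q_{S^cS^c})$,
$$|R\Phi u|^2\le\|Q\|\,|u|^2.\tag{4}$$
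Finally, if $K=H+\Psi\Lambda\Psi^\top$ with $H,\Lambda\succ0$, the Woodbury identity gives
$$Q(K)=Q(H)+R(H)\,\Psi\big(\Lambda^{-1}+\Psi_S^\top H_{SS}^{-1}\Psi_S\big)^{-1}\Psi^\top R(H)^\top.\tag{5}$$

## C LEARNING THE VELOCITY FIELD

### C.1 Proof of Lemma 3.1

The Taylor coefficients of $f$ and $f'$ are nonnegative. Those of $f$ are positive in degree one and in all even degrees, and $f'(s)=\frac12+s/\pi+\cdots$. Thus $\kappa$ dominates a positive multiple of $f^2$ coefficientwise, and all coefficients of $f^2$ are positive.

As $s\uparrow1$, we have $1-f_\ell(s)\sim1-s$ and $1-f'(s)\sim\sqrt{2(1-s)}/\pi$. So $\kappa(1)-\kappa(s)\sim A'\sqrt{1-s}$ for some $A'>0$. Near $-1$, $\kappa$ is a smooth function of the Lipschitz function $f$, because $f(-1)=0$. Hence $\kappa(-s)-\kappa(-1)=O(1-s)$.

The even and odd parts $\kappa^\pm$ therefore both satisfy
$$\frac{\kappa^\pm(1)-\kappa^\pm(s)}{1-s}\sim\frac{A'}2(1-s)^{-1/2}.$$
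The left side is the generating function of the tail sums, which are monotone. Karamata's Tauberian theorem (Feller, 1971, XIII.5, Theorem 5) gives their asymptotics. ∎

### C.2 Proof of Proposition 3.2

Let $J_\theta(z)$ be the backpropagation Jacobian of $v_\theta/\Gamma$. For one output coordinate, its $W_\ell$ block is the outer product of a gated backward vector and the preceding activation.

We use the following infinite-width facts at finitely many inputs (Yang, 2020). After scaling by $\sqrt m$, the coordinates of each preactivation and each ungated backward vector have an empirical law that converges, with all moments, to a nondegenerate Gaussian. Moreover $J_{\theta_0}(z)J_{\theta_0}(z')^\top\to\frac12\Theta(z,z')I_d$. The operator norms of all layers are bounded with probability tending to one.

Perturb $\theta_0$ and a fixed unit input by at most $\delta$. Every preactivation vector moves by $O(\delta)$. A gate can change only if its initial preactivation is at most $\delta^{2/3}m^{-1/2}$ in size, or moves by more than that. So $O(\delta^{2/3}m)$ gates change. By the fourth-moment bound, each initial backward vector has norm $O(\delta^{1/6})$ on those coordinates. Backward induction over the layers shows that the Jacobian moves by at most $\epsilon'=O(\delta^{1/6})$.

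A finite cover of the unit sphere makes this estimate uniform in the input. For fixed $\Gamma$, the initial output is $O(\Gamma)$-Lipschitz and is $O_{\mathbb P}(m^{-1/2})$ at each input. It therefore tends to zero uniformly on the sphere.

Put $u=\Gamma(\theta-\theta_0)$. Integrating along a segment in the ball $|u|\le\Gamma\delta$ gives
$$v_u(z)-v_{u'}(z)=(J_{\theta_0}(z)+O(\epsilon'|z|))(u-u').$$
Stack the initial Jacobians at the training inputs into $J$. Almost surely these inputs are pairwise non-parallel, so $JJ^\top$ has a positive definite limit, by the argument used for $\Sigma$.

Inside the ball, each step multiplies the residual by $I-\eta'(JJ^\top+O(\epsilon'))$, where $\eta'=2\eta/(n(N+1))$. For small $\eta$ and $\epsilon'$ this is a strict contraction. The path of $u$ then has length bounded independently of $\Gamma$ and $\epsilon'$, so it stays in the ball when $\Gamma$ is large.

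The limit $u$ is within $O(\epsilon')$ of the row space of $J$ and satisfies $Ju=U+O(\epsilon')$. Hence $u=J^\top(JJ^\top)^{-1}U+O(\epsilon')$. Substitute this in the display, take $\delta$ small, and use homogeneity. ∎

## D GENERALIZATION ERROR

### D.1 The Gram matrix

Put $\omega_{ij}=X_{ij}/|X_{ij}|$ and $Y_{ij}=U_{ij}/|X_{ij}|$. The $N+1$ rows with a common $i$ form *block* $i$. By homogeneity, $\hat v$ restricted to unit $x$ is the interpolant of the $Y_{ij}$ for the kernel
$$\mathsf K_{jl}(\omega\cdot\omega')=\lambda_j\lambda_l\,\kappa\Big(\frac{\omega\cdot\omega'+\tau^2t_jt_l}{\lambda_j\lambda_l}\Big),\qquad\lambda_j=\sqrt{1+\tau^2t_j^2}.$$
Expand $\mathsf K(s)=\sum_mA_ms^m=\sum_bB_bP_b(s)$, where
$$(A_m)_{jl}=\sum_{p\ge0}\kappa_{m+p}\binom{m+p}{p}(\tau^2t_jt_l)^p(\lambda_j\lambda_l)^{1-m-p},\qquad B_b=\sum_m\pi_{mb}A_m .$$

Each term of $A_m$ is positive semidefinite. The terms $p\le N$ factor through a Vandermonde matrix in the separated numbers $t_j/\lambda_j$. Thus $B_b\succeq c_b\tau^{2N}I=d^{-o(1)}I$ for each fixed $b$. Also $A_m\to\kappa_m\mathbf 1\mathbf 1^\top$, and by Scheffé's lemma the convergence holds in $\ell^1$ over $m$. So $B_b\to\kappa_b\mathbf 1\mathbf 1^\top$.

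Draw a pool of $4n$ independent blocks and write its Gram matrix as $K=H+\Psi\Lambda\Psi^\top$. Here $H$ collects the degrees $b>k$. Row $(i,j)$ of $\Psi$ lists the orthonormal harmonics of degree at most $k$ at $\omega_{ij}$, placed in the $j$th of $N+1$ column groups. The matrix $\Lambda\succ0$ consists of copies of $B_b/d_b$.

For a matrix $A$ with row blocks, define
$$\|A\|_*=\max_{|I|\le d}\|A_I\|,$$
the largest operator norm of a submatrix formed by at most $d$ row blocks.

**Lemma D.1.** *Fix a set $S$ of at least $n/2$ blocks. Uniformly in the choice of $S$, the following hold with overwhelming probability.*

1. *In every block, the inner products among the $\omega_{ij},Y_{ij}$ are within $o(1)$ of those among the $e_j,y_j$. Also $\|\omega\|_*+\|Y\|_*\prec1$.*
2. *$K\succeq c_0I$, where $c_0=\lambda_{\min}(\Sigma)/2$.*
3. *$\|Q\|\le C$. Uniformly in $i$, $Q_{ii}=-\Sigma^{-1}+o(1)$ for $i\in S$ and $Q_{ii}=\Sigma+o(1)$ otherwise. The off-block-diagonal part $Q^\circ$ satisfies $\|Q^\circ\|_*\prec\varepsilon$.*

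*Proof.* Part 1 follows from Gaussian concentration. For $\|\cdot\|_*$, a union bound over the sets $I$ bounds all the relevant Gaussian submatrices by $C\sqrt{d\log n}$, while $|X_{ij}|\asymp\sqrt d$.

Since $\mathsf K_{jl}\to\kappa$ and $P_b(s)\to s^b$ uniformly, part 1 gives $H_{ii}=\Sigma+o(1)$. Let $\Delta$ be the off-block-diagonal part of $H$. We show that $\|\Delta\|\prec\varepsilon$.

The kernel of $H$ is the Taylor remainder $\sum_{m>k}A_ms^m=O(|s|^{k+1})$ minus its $L^2$ projection onto degrees at most $k$. So the entries of $\Delta$ have $L^q$ norm $O(d^{-(k+1)/2})$. Every row block of $\Delta$ therefore has Frobenius norm $\prec\varepsilon$.

The matrix $\Delta$ is four times the average, over all sets $I$, of its restriction to $I\times I^c$. Given the blocks in $I^c$, the row blocks $\Delta_{i,I^c}$ with $i\in I$ are independent. Orthogonality of harmonics and $B_b^2\preceq CB_b$ give
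$$\sum_{i\in I}\mathbb E\,\Delta_{i,I^c}^\top\Delta_{i,I^c}\preceq\frac{Cn}{d_{k+1}}H_{I^cI^c}.$$
By Lemma B.2, $x=\|\Delta\|_{L^{2q}}$ satisfies $x\le C\varepsilon\sqrt{1+x}+d^{o(1)}\varepsilon$. Hence $\|\Delta\|\prec\varepsilon$, and part 2 follows from $K\succeq H$.

For each $j$, the rows of $\Psi$ are independent and isotropic in their column group, with squared norm $O(d^k)$. The matrix Chernoff inequality gives $\|\Psi\|^2\le Cn$ and $\Psi_S^\top\Psi_S\succeq(n/4)I$.

The Gram matrix of at most $d$ of these rows is $\sum_{b\le k}d_bP_b(\omega_{ij}\cdot\omega_{i'j})$. The terms $b=0,1$ have norm $\prec d$ by part 1. For $b\ge2$, all off-diagonal values of $P_b$ are $\prec d^{-1}$, so Gershgorin's theorem bounds the term by $\prec d^b$. Thus $\|\Psi\|_*\prec d^{k/2}$.

Now apply (5). The matrices $Q(H)$ and $R(H)$ are within $\prec\varepsilon$ of the bounded block-diagonal matrices obtained by setting $\Delta=0$. The factor between $R(H)$ and its transpose has norm $O(1)$. Its $\|\cdot\|_*$ norm is at most $C\|\Psi\|_*/\sqrt n\prec\varepsilon$. This proves part 3. ∎

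### D.2 Leave-one-out residuals

**Lemma D.2 (Random signs).** *Let $g$ be a fixed matrix with row blocks $g_p$ and $d$ columns. Let $\mathcal W$ be a fixed set of nonzero vectors with $\log|\mathcal W|\le Cd\log d$. Uniformly in $g$ and $\mathcal W$,*
$$\max_{w\in\mathcal W}\frac1{|w|}\Big|\sum_p\delta_pw_p^\top g_p\Big|\prec\|g\|_* .$$

*Proof.* Fix $w$ and a unit vector $u\in\mathbb R^d$. The $d$ blocks with the largest $|g_pu|$ contribute at most $|w|\|g\|_*$ to $\sum_p\delta_pw_p^\top g_pu$. Every other block has $|g_pu|\le\|g\|_*/\sqrt d$. By Hoeffding's inequality, their contribution exceeds $|w|\|g\|_*\log d$ with probability at most $2e^{-d(\log d)^2/2}$. Take a union bound over $\mathcal W$ and a $1/2$-net of $u$. ∎

To take expectations, redefine $F_S=0$ unless $K_{SS}\succeq c_0I$ and all labels in $S$ have norm at most $1+\max_j|y_j|$. With overwhelming probability this changes no $F_S$. Now $F_S$ has norm $O(\sqrt n)$ as an operator on feature space, so all variables below have polynomially bounded moments.

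By rotational equivariance, for deterministic $S$,
$$\mathbb EF_S(\omega,j)=\bar a_j(|S|)\,\omega$$
for some scalar $\bar a_j(|S|)$. Put $h_S(\omega,j)=F_S(\omega,j)-\bar a_j(|S|)\omega$.

For $n/2\le|S|\le2n$ these scalars are bounded. Indeed, the predictions on $S^c$ are $Q_{S^cS}Y_S$, which has Frobenius norm $O(\sqrt n)$ with overwhelming probability. Average $F_S(\omega_{ij},j)\cdot\omega_{ij}$ over $i\in S^c$ and take expectations.

Split the pool into halves $\mathcal P_0,\mathcal P_1$ of size $2n$. From now on, $S$ is a uniform random subset of $\mathcal P_0$, and $S'=\mathcal P_0\setminus S$. Let $g(S)$ collect the residuals (2) over the whole pool.

**Lemma D.3.** *We have $\|g(S)\|_*\prec1$ and $\|g(S)-g(S')\|_*\prec\varepsilon$. The values of $h_S$ on $\mathcal P_1$ satisfy $\|h_S(\mathcal P_1)\|_*\prec\varepsilon$.*

*Proof.* Fix $q$. Let $x$ and $y$ be the $L^q$ norms of $\|g(S)\|_*$ and $\|g(S)-g(S')\|_*$.

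*Step 1: $y$ is small relative to $x$.* By definition $D_ig_i=0$. For $p\ne i$, (3) shows that toggling $p$ changes $V_i$ by $O(\|Q_{ip}\|^2)$. So (2), (3) and Lemma D.1 give, with overwhelming probability,
$$D_pg_i=E_{ip}g_p+E'_{ip}g_i,\qquad E_{ip}=-V_i^{-1}Q_{ip}Q_{pp}^{-1}V_p+O(\|Q_{ip}\|^2),\qquad E'_{ip}=O(\|Q_{ip}\|^2).$$
Set $E_{ii}=E'_{ii}=0$. The matrix $Q$ is symmetric, and $\sum_{p\ne i}\|Q_{ip}\|^2\le C\|Q^\circ\|_*^2\prec\varepsilon^2$. Applying the Schur test to the error terms gives $\|E\|_*\prec\varepsilon$. Also $\max_i\sum_p\|E'_{ip}\|\prec\varepsilon^2$.

Apply Lemma D.2 to the vectors $w=E^\top\beta$, where $\beta$ ranges over $1/2$-nets of the unit vectors supported on $d$ blocks. This gives
$$\Big\|\sum_{p\in\mathcal P_0}\delta_pD_pg\Big\|_*\prec\varepsilon\|g\|_* .$$
Given the pool, $g(S)$ and $g(S')$ have the same mean. Lemma B.1, applied conditionally on the pool, yields
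$$y\le d^{o(1)}\varepsilon x+d^{-1}.\tag{6}$$

*Step 2: $x$ is controlled by $y$.* On $\mathcal P_1$, the difference $g(S')-g(S)$ equals $F_S-F_{S'}$. Average over the data in $S'$. By Jensen's inequality, $\|h_S(\mathcal P_1)\|_*$ has $L^q$ norm at most $y$. By part 1 of Lemma D.1, the restriction of $g(S)$ to $\mathcal P_1$ then has norm at most $y+d^{o(1)}$, in the same sense.

Given $S$ and its data, the blocks in $S'$ are fresh, just like those in $\mathcal P_1$, and there are no more of them. So the same bound holds for $g(S)$ restricted to $S'$. By symmetry it holds for $g(S')$ restricted to $S$. It therefore holds for $g(S)$ restricted to $S$, at the cost of one more $y$.

Adding the three restrictions gives $x\le4y+d^{o(1)}$. Since $\varepsilon$ is polynomially small, (6) now gives $x\le d^{o(1)}$ and $y\le d^{o(1)}\varepsilon$. ∎

### D.3 Proof of Theorem 4.1

*Uniform regularity.* Take a $d^{-A}$-net of the sphere, with $A$ large. Consider the seminorm
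$$[F]=\max\frac{|F(\omega,j)-F(\omega',j)|}{|\omega-\omega'|^{1/2}},$$
where the maximum is over $j$ and distinct net points. By Lemma 3.1, the difference $u$ of the two feature vectors satisfies $|u|^2\le C|\omega-\omega'|$.

By (3), $D_pF_S(u)=w_p^\top g_p$ with $w_p=V_pQ_{pp}^{-1}(R\Phi u)_p$. By (4), $|w|\le C|u|$. Lemmas D.2 and D.3 give $[\sum_p\delta_pD_pF_S]\prec1$, and Lemma B.1 gives $[F_S-F_{S'}]\prec1$. Averaging over the data in $S'$ gives $[h_S]\prec1$. Moving to the nearest net point costs $O(\sqrt n\,d^{-A/2})\le\varepsilon$.

Now condition on $|S|=n$, an event of probability $\asymp n^{-1/2}$. Then $S$ is a training set of the required size, and $F_S=\hat v$ with overwhelming probability. With $\bar a_j=\bar a_j(n)$, we have proved claim 2. Claim 1 is contained in Lemma D.3.

*The coefficients.* We also have $|S'|=n$. Apply Lemma D.3, and claim 1 for $F_{S'}$. Uniformly over $i\in S$,
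$$g_i(S)=g_i(S')+o(1)=Y_i-\operatorname{diag}(\bar a)\,\omega_i+o(1).$$
The dual coefficients $\rho_S=K_{SS}^{-1}Y_S$ therefore satisfy
$$\rho_i=V_ig_i=\Sigma^{-1}\big(Y_i-\operatorname{diag}(\bar a)\,\omega_i\big)+o(1).\tag{7}$$

Put $M_j=\sum_{i\in S}\rho_{ij}\omega_{ij}^\top\in\mathbb R^{d\times d}$. Since $K$ dominates its degree-one part,
$$\lambda_{\min}(B_1)\sum_j\|M_j\|_F^2\le\operatorname{tr}(\rho_S^\top K_{SS}\rho_S)=\operatorname{tr}(Y_S^\top K_{SS}^{-1}Y_S)\le Cn .$$
Thus $|\operatorname{tr}M_j|/n\le d^{o(1)}\sqrt{d/n}\to0$. On the other hand, (7) and part 1 of Lemma D.1 give
$$\frac1n\operatorname{tr}M_j=\sum_l(\Sigma^{-1})_{jl}(y_l-\bar a_le_l)\cdot e_j+o(1).$$
So $\bar a$ solves (1) up to $o(1)$, and $\bar a\to a$. ∎

## E END-TO-END GUARANTEES

### E.1 Proof of Theorem 5.1

Extend $h_j$ to $\mathbb R^d$ by positive homogeneity. Theorem 4.1 gives $\sup_{|\omega|=1}|h_j(\omega)|\prec1$. Using $\big|x/|x|-\bar x/|\bar x|\big|\le2|x-\bar x|/|\bar x|$, it also gives, uniformly in $x$ and $\bar x$,
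$$|h_j(x)-h_j(\bar x)|\prec|x-\bar x|+(|\bar x|\,|x-\bar x|)^{1/2}+\varepsilon|\bar x| .$$
Let $x_j=Z_j/\sqrt d$ and $\bar x_j=x_0\prod_{l<j}(1+\bar a_lT/N)$. The vector $\bar x_j$ is an isotropic Gaussian independent of the data, so $|h_j(\bar x_j)|\prec\varepsilon$. Induction gives $|x_j-\bar x_j|\prec\varepsilon^{2^{-j}}$.

On an overwhelming event for the data, $|x_N|\le(C\sqrt n)^N|x_0|$ for all $x_0$. Hence $\mathbb E_{Z_0}|x_N-\bar x_N|^2\to0$ in probability. Since $\bar a\to a$, this coupling proves the claim for $\hat v$.

For fixed data, the Euler map is homogeneous and $\hat v$ is continuous. Uniform convergence of the fields on the sphere therefore implies convergence of the Euler maps in $L^2(\pi_0)$. Proposition 3.2 now gives the claim for the network. ∎

### E.2 Proof of Theorem 5.2

**Step 1: polar coordinates.** Identify $\mathbb R^2$ with $\mathbb C$ and write $1-t+\mathrm i\sigma t=r(t)e^{\mathrm i\varphi(t)}$. The angle increases through an interval $J=[0,\varphi_T]\subseteq[0,\pi/2]$, with speed
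$$\frac{d\varphi}{dt}=\frac{\sigma}{r^2}=w(\varphi):=\sigma\big(\cos\varphi+\sigma^{-1}\sin\varphi\big)^2 .$$
With $\varphi_j=\varphi(t_j)$, we have $e_j=e^{\mathrm i\varphi_j}$ and $y_j=(a^*(t_j)+\mathrm iw(\varphi_j))e_j$. Define
$$c(\varphi)=\frac1\zeta\sum_{m>k}\kappa_m\cos^{m+1}\varphi,\qquad b(\varphi)=\frac1\zeta\sum_{m>k}\frac{\kappa_m}{m+1}\cos^{m+1}\varphi ,$$
where $\zeta$ is chosen so that $\int_{-\pi/2}^{\pi/2}c=1$.

Equation (1) says that $\sum_l(\Sigma^{-1})_{jl}(y_l-a_le_l)=\mathrm i\mu_je_j/\zeta$ for some real $\mu_j$. Multiply by $\Sigma$, divide row $j$ by $e_j$, and take imaginary and real parts:
$$w(\varphi_j)=\sum_lc(\varphi_j-\varphi_l)\mu_l,\qquad a_j-a^*(t_j)=\sum_lb'(\varphi_j-\varphi_l)\mu_l.\tag{8}$$

**Step 2: kernel estimates.** In this proof put $\ell=k^{-1/2}$. Constants do not depend on $k$.

Lemma 3.1 and summation by parts give $\sum_{m>k}\kappa_mm^{-s}\sim Ak^{-s-1/2}/(s+\frac12)$ for $s>0$. Also $\int_{-\pi/2}^{\pi/2}\cos^m\sim\sqrt{2\pi/m}$. Taking $s=\frac12$ and $s=\frac32$ gives $\zeta\asymp1/k$ and
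$$\beta:=\int_{-\pi/2}^{\pi/2}b\sim\frac1{2k}.\tag{9}$$

The $\xi$th Fourier coefficient of $\cos^m$ is the probability $p_m(\xi)$ that a simple random walk is at $\xi$ after $m$ steps. It is at most $Cm^{-1/2}e^{-\xi^2/(Cm)}$. It is at least $m^{-1/2}/C$ when $m\ge\xi^2$ and $m\equiv\xi\pmod2$. By Lemma 3.1, each parity class in $[x,2x]$ has $\kappa$-mass $\asymp x^{-1/2}$ for large $x$. Summing over dyadic ranges gives, for $s=0,1,2$,
$$\frac1\zeta\sum_{m>k}\frac{\kappa_m\,p_{m+1}(\xi)}{(m+1)^s}\asymp\ell^{2s}(1+\ell^2\xi^2)^{-1-s}.$$
The cases $s=0$ and $s=1$ are $\hat c(\xi)$ and $\hat b(\xi)$.

For $\xi\ge0$ one has $p_m(\xi)-p_m(\xi+2)=p_m(\xi)(2\xi+2)/(m+\xi+2)$. The cases $s=1,2$ and symmetry in $\xi$ therefore give, for all $\xi$,
$$|\hat c(\xi\pm2)-\hat c(\xi)|\le C\ell\,\hat c(\xi),\qquad|\hat b(\xi\pm2)-\hat b(\xi)|\le C\ell\,\hat b(\xi).\tag{10}$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $c(\varphi-\varphi')$ on $J$, with inner product $\langle\cdot,\cdot\rangle$. Its squared norm is the minimum of $\sum_\xi|\hat u(\xi)|^2/\hat c(\xi)$ over extensions $u$ to the circle. Extending by reflection and a fixed cutoff shows that
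$$\|u\|_{\mathcal H}^2\asymp\|u\|_{L^2(J)}^2+\ell^2\|u'\|_{L^2(J)}^2 .$$

**Step 3: the fine-grid limit.** By (8), $w_N=\sum_l\mu_lc(\cdot-\varphi_l)$ is the orthogonal projection of $w$ onto the span of the kernel sections at the nodes. The kernel is continuous and the mesh tends to zero, so $w_N\to w$ in $\mathcal H$.

For fixed $k$, Step 2 shows that the functions $b'(\varphi-\cdot)$ form a bounded, continuous family in $\mathcal H$. Therefore, uniformly in $j$,
$$a_j-a^*(t_j)=\langle b'(\varphi_j-\cdot),w_N\rangle=\langle b'(\varphi_j-\cdot),w\rangle+o(1).$$
Take logarithms in the product defining $\hat\sigma_{k,N}$ and use $dt=d\varphi/w$. The limit exists, and
$$\log\hat\sigma_k=\log r(T)+\langle u,w\rangle,\qquad u=\int_J\frac{b'(\varphi-\cdot)}{w(\varphi)}\,d\varphi.\tag{11}$$
Put $b_T=b(\varphi_T-\cdot)$. Integration by parts gives
$$u=\frac{b_T}{w(\varphi_T)}-\frac{b}{w(0)}+b*\big(\mathbf 1_J\,w'/w^2\big).\tag{12}$$

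**Step 4: three estimates as $k\to\infty$.**

(a) *For fixed smooth $g$, both $c*(\mathbf 1_Jg)$ and $\beta^{-1}b*(\mathbf 1_Jg)$ are within $o(1)$ of $g$ in $\mathcal H$.* On $[-\pi/2,\pi/2]$, both $c$ and $b/\beta$ are mixtures of normalized powers $\cos^m$ with $m>k$. They are thus approximate identities, which gives convergence in $L^2(J)$. For the derivative term, the Fourier multipliers are $O(\ell|\xi|/(1+\ell^2\xi^2))$. These are bounded and tend to zero pointwise, so dominated convergence applies.

(b) *Multiplication by $w$ is within $O(\ell)$ of its adjoint on $\mathcal H$.* Complexify $\mathcal H$ and let $E$ be multiplication by $e^{2\mathrm i\varphi}$. By (10), $\|E^{\pm1}\|\le1+C\ell$ on the circle. The same bound holds on $J$, by minimizing over extensions. So $E^*E=I+O(\ell)$, that is, $E^*=E^{-1}+O(\ell)$. The claim follows because $w=w_0+w_1E+\overline{w_1}E^{-1}$ with $w_0$ real.

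(c) *We have $\|b\|_{\mathcal H}=O(\ell^{3/2})$ and $\|(w-w(0))b\|_{\mathcal H}=O(\ell^{5/2})$, and likewise for $b_T$ at $\varphi_T$.* The first bound is $\sum_\xi\hat b^2/\hat c=O(\ell^3)$. For the second, $w-w(0)$ is a combination of $E-1$ and $E^{-1}-1$. By (10), each of these gains a factor $O(\ell)$ in the Fourier coefficients of $b$.

**Step 5: conclusion.** By (9), (12), (a) and (c), $\|u\|_{\mathcal H}=O(\ell^{3/2})$ and
$$wu=b_T-b+\beta\,w'/w+o(\ell^2)\quad\text{in }\mathcal H .$$
Since $\|1\|_{\mathcal H}=O(1)$, (b) gives
$$\langle u,w\rangle=\langle wu,1\rangle+O(\ell^{5/2})=\langle b_T-b,1\rangle+\beta\langle w'/w,1\rangle+o(1/k).$$

The reflection $\varphi\mapsto\varphi_T-\varphi$ is an isometry of $\mathcal H$ that fixes $1$ and exchanges $b$ with $b_T$. So the first term is zero. By (a) and the reproducing property,
$$\langle w'/w,1\rangle=\langle w'/w,\,c*\mathbf 1_J\rangle+o(1)=\int_J\frac{w'}w+o(1)=-2\log r(T)+o(1).$$
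With (9), this gives $\langle u,w\rangle=-k^{-1}\log r(T)+o(1/k)$. Substituting in (11) proves the theorem. ∎
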